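\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\cut}{cut}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\problem}[4]{\par\medskip\noindent{\bf #1}\\*[2pt]
  \textsc{Input:} #2\\[1pt]\textsc{#3:} #4\par\medskip}

\begin{document}

\title{A Short Proof That Optimal Decoding of Stabilizer Codes\\
over the Depolarizing Channel Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Kuo and Lu that finding a most likely
error coset of a general stabilizer code over the depolarizing channel is
NP-hard. From a graph we build a code and a syndrome whose coset probabilities
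have a closed form, and the most likely cosets are those that describe maximum
cuts. The earlier proof needs an exponentially small error rate. This one works
for every fixed error rate strictly between $0$ and $3/4$. The same instance
shows that bounded distance decoding and finding a most likely error are
NP-hard.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The complexity theory of decoding goes back to Berlekamp, McEliece and van
Tilborg \cite{BMT78}, who proved that finding a lightest error with a given
syndrome is NP-hard for binary linear codes. Stabilizer codes add a
complication. Errors that differ by a stabilizer are undone by the same
correction, so an optimal decoder compares cosets of errors, and the
probability of a coset is a sum with exponentially many terms.

Hsieh and Le Gall \cite{HG11} proved optimal decoding NP-hard when bit flips and
phase flips are independent. They used generators of a single Pauli type, for
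which independence makes the sum factor. In the depolarizing channel the two
kinds of flips are correlated. That case was settled by Kuo and Lu \cite{KL13}
through a chain of reductions. They start from an NP-complete decoding problem
of Fujita \cite{Fujita12} and reduce it to check matrices of full row rank. This
gives the hardness of quantum bounded distance decoding (QBDD), and then of
quantum maximum likelihood decoding (QMLD). To reach their main theorem, the
hardness of quantum minimum-error-probability decoding (QMEPD), they take the
error rate exponentially small, show that the best coset must then contain a
lightest error, and recover a lightest error from an arbitrary member of that
coset.

Later work has treated other noise models and special codes. Iyer and Poulin
\cite{IP15} proved optimal decoding \#P-complete, working with independent bit
and phase flips. Fischer and Miyake \cite{FM24} obtained hardness for the
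surface code with noise that varies from qubit to qubit. Gu, Wang and Kubica
\cite{GWK26} and Bazzi and Khater \cite{BK26} showed that finding a lightest
Pauli error is NP-hard already for surface codes. For the most likely coset
under identical depolarizing noise on all qubits, the proof in \cite{KL13} is
the simplest earlier one that we know.

In this paper the whole chain is replaced by one reduction from
\textsc{Max Cut}. The check matrix contains an identity block, so no rank
reduction is needed. Each coset probability is a product that can be written
down exactly, so no estimate and no choice of error rate are needed. The cut is
read from the decoder's output, and no hardness result about codes, classical or
quantum, is used. The conclusion is also stronger: QMEPD is NP-hard for each
fixed error rate $\veps\in(0,3/4)$. In \cite{KL13}, rates that are not
exponentially small are addressed only by an informal remark.

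Apart from the single-type generators of \cite{HG11,KL13}, two ideas are
borrowed. The encoding of cuts by a linear code is classical; see, for example,
Bruck and Naor \cite{BN90}. The fact that under depolarizing noise a flip of one
type leaves the flip of the other type uniformly random was used by Delfosse and
Tillich \cite{DT14} to design decoders. Our step is to join these by the
familiar device of storing each variable next to its complement. Every vertex
then owns exactly one qubit with a phase flip, and this makes the coset sum
factor despite the correlations.

Section~\ref{sec:stab} fixes the notation. Section~\ref{sec:bdd} gives the
construction and applies it to QBDD. Section~\ref{sec:dep} treats QMLD and
proves the main theorem on QMEPD. Section~\ref{sec:concl} concludes.

\section{Stabilizer Codes} \label{sec:stab}

We need only the binary description of stabilizer codes \cite{CRSS98,Got97}.
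Vectors are rows over $\ZZ_2$, the Hamming weight is $w_H$, and $\one$ is an
all-one vector. Up to a phase, a Pauli error on $n$ qubits is a vector
$(x|z)\in\ZZ_2^{2n}$, where $(x_j,z_j)=(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ stand
for $I$, $X$, $Z$, $Y$ on qubit $j$. Its {\it generalized weight} $gw(x|z)$
counts the positions $j$ with $(x_j,z_j)\neq(0,0)$. Thus
\begin{equation} \label{eq:gw}
gw(x|z)\ge w_H(z)=gw({\bf 0}|z).
\end{equation}

Let $\Lambda$ be the matrix with $(x|z)\Lambda=(z|x)$. A {\it check matrix} is
an $m\times 2n$ binary matrix $H$ of full row rank with $H\Lambda H^T=O$. Its
rows represent the stabilizer generators of an $[[n,n-m]]$ code. The
{\it syndrome} of an error $v$ is $v\Lambda H^T$. Applying $v$ as a correction
undoes precisely the errors in the coset $v+\Row(H)$, where $\Row(H)$ is the row
space of $H$.

Exchanging the two halves of all vectors, including the rows of $H$, preserves
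syndromes and generalized weights and maps cosets to cosets. Hence each hardness
result that we prove for $H=[H_X|O]$ holds for $H=[O|H_Z]$ as well.

\section{Quantum Bounded Distance Decoding} \label{sec:bdd}

This section builds the instance used throughout the paper. Its first
application is to the following problem.

\problem{Quantum Bounded Distance Decoding (QBDD)}
{An $m\times2n$ check matrix $H$, a vector $s\in\ZZ_2^m$, and an integer
$t\ge0$.}
{Output}
{An error with syndrome $s$ and generalized weight at most $t$, or a report that
there is none.}

As in \cite{KL13}, a search problem is called NP-hard when an oracle for it
allows an NP-complete problem to be decided in polynomial time. The only
external result we use is that the next problem is NP-complete, as shown by
Garey, Johnson and Stockmeyer \cite{GJS76}.

\problem{Max Cut}
{A simple unweighted graph with $k$ vertices and $\ell$ edges, and an integer
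$\kappa$ with $0\le\kappa\le\ell$.}
{Question}
{Can the vertices be split into two sets with at least $\kappa$ edges between
them?}

Let $B$ be the $\ell\times k$ edge--vertex incidence matrix of the graph. A
vector $a\in\ZZ_2^k$ splits the vertices into two sets, and $aB^T$ has its ones
at the edges between them. Write $\cut(a)=w_H(aB^T)$.

Take two qubits for each vertex and one for each edge. With $n=2k+\ell$ and
$m=k+\ell$, put
\begin{equation} \label{eq:inst}
H_X=\begin{bmatrix} I_k & I_k & O\\ B & O & I_\ell \end{bmatrix},
\quad H=[H_X|O], \quad s=\one.
\end{equation}
The last $m$ columns of $H_X$ form an identity matrix, and $H\Lambda H^T=O$
because the right half of $H$ is zero. So $H$ is a check matrix. Each of its
rows has two or three ones.

\begin{lemma} \label{lem:syn}
In the instance \eqref{eq:inst}, an error $(x|z)$ has syndrome $s$ if and only
if
\begin{equation} \label{eq:z}
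z=(a,\ \one+a,\ \one+aB^T)
\end{equation}
for some $a\in\ZZ_2^k$.
\end{lemma}

\begin{proof}
Split $z=(a,a',y)$ into blocks of lengths $k,k,\ell$. The syndrome is
$zH_X^T=(a+a',\ aB^T+y)$.
\end{proof}

\begin{corollary} \label{cor:qbdd}
QBDD is NP-hard, also when restricted to $H=[H_X|O]$ or to $H=[O|H_Z]$.
\end{corollary}

\begin{proof}
The vector \eqref{eq:z} has Hamming weight $m-\cut(a)$. By \eqref{eq:gw},
\begin{equation} \label{eq:min}
\min\{gw(v): v\Lambda H^T=s\}=m-\max_a\cut(a).
\end{equation}
So QBDD with $t=m-\kappa$ returns an error exactly when some cut has at least
$\kappa$ edges.
\end{proof}

\section{Decoding over the Depolarizing Channel} \label{sec:dep}

The depolarizing channel with error rate $\veps$ acts on the qubits
independently. A single qubit suffers the error $(x_j,z_j)$ with probability
$f(x_j,z_j)$, where $f(0,0)=1-\veps$ and the other three values of $f$ are
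$\veps/3$. An error $u=(x|z)$ therefore has probability
\begin{equation*}
\lambda_u=\prod_{j=1}^n f(x_j,z_j)=(\veps/3)^{gw(u)}(1-\veps)^{n-gw(u)}.
\end{equation*}
For $0<\veps<3/4$ the most likely errors are the lightest ones, which leads to
the second problem.

\problem{Quantum Maximum Likelihood Decoding (QMLD)}
{An $m\times2n$ check matrix $H$ and a vector $s\in\ZZ_2^m$.}
{Output}
{An error of least generalized weight among those with syndrome $s$.}

By \eqref{eq:min}, the weight of such an error in the instance \eqref{eq:inst}
determines the size of a maximum cut. This proves

\begin{corollary} \label{cor:qmld}
QMLD is NP-hard, also when restricted to $H=[H_X|O]$ or to $H=[O|H_Z]$.
\end{corollary}

An optimal decoder maximizes instead the probability of a whole coset,
\begin{equation*}
\alpha_v=\sum_{u\in v+\Row(H)}\lambda_u .
\end{equation*}

\problem{Quantum Minimum-Error-Probability Decoding (QMEPD)}
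{An $m\times2n$ check matrix $H$, a vector $s\in\ZZ_2^m$, and an error rate
$0<\veps\le3/4$.}
{Output}
{An error $v$ with the largest $\alpha_v$ among those with syndrome $s$.}

The treatment of QMEPD does not depend on the two corollaries. We compute
$\alpha_v$ directly from the following properties of the channel, where
$q=2\veps/3$:
\begin{equation} \label{eq:f}
\begin{gathered}
f(0,1)=f(1,1)=q/2,\\
f(0,0)+f(1,0)=1-q.
\end{gathered}
\end{equation}

\begin{lemma} \label{lem:coset}
In the instance \eqref{eq:inst}, let $v$ be any error with syndrome $s$, and let
$a$ be as in \eqref{eq:z}. Then
\begin{equation} \label{eq:alpha}
\alpha_v=\Big(\frac{q(1-q)}{2}\Big)^{k}\,(1-q)^{\cut(a)}\,q^{\,\ell-\cut(a)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $v=(x,x',x''\,|\,a,\one+a,y)$ with $y=\one+aB^T$. As $(b,c)$ runs over
$\ZZ_2^k\times\ZZ_2^\ell$, the vector
\begin{equation*}
(x+cB+b,\ x'+b,\ x''+c \,|\, a,\ \one+a,\ y),
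\end{equation*}
which is $v+(b,c)H$, runs once over the coset of $v$. The bit $b_i$ affects only
the two qubits of vertex $i$. Summing over $b$ first gives
\begin{equation*}
\alpha_v=\sum_{c\in\ZZ_2^\ell}\ \prod_{j=1}^{\ell} f(x''_j+c_j,\,y_j)\
\prod_{i=1}^{k}T_i(c),
\end{equation*}
where $T_i(c)$ is the two-term sum
\begin{equation*}
\sum_{b_i\in\ZZ_2} f\big(x_i+(cB)_i+b_i,\ a_i\big)\,
f\big(x'_i+b_i,\ 1+a_i\big).
\end{equation*}
Exactly one of $a_i$ and $1+a_i$ equals $1$. By \eqref{eq:f}, the corresponding
factor is $q/2$ in both terms, and the two values of the other factor add up to
$1-q$. Hence $T_i(c)=q(1-q)/2$ for all $i$ and $c$.

The remaining sum over $c$ is
$\prod_{j=1}^{\ell}\big(f(0,y_j)+f(1,y_j)\big)$. By \eqref{eq:f} again, a cut
edge ($y_j=0$) contributes $1-q$ and any other edge contributes $q$.
\end{proof}

\begin{theorem} \label{thm:main}
QMEPD is NP-hard. It remains so for every fixed $\veps\in(0,3/4)$, even when
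restricted to $H=[H_X|O]$, or to $H=[O|H_Z]$, with at most three ones in each
row.
\end{theorem}

\begin{proof}
Take any $\veps\in(0,3/4)$; when $\veps$ is part of the input, $\veps=1/2$ will
do. Given a graph, form the instance \eqref{eq:inst} in polynomial time. Let
$(x|z)$ be any solution of QMEPD, and let $a$ be the first $k$ bits of $z$. Since
$0<q<1-q$, the expression \eqref{eq:alpha} is strictly increasing in $\cut(a)$.
By Lemma~\ref{lem:syn}, every split of the vertices arises from some error with
syndrome $s$. So $a$ is a maximum cut, and comparing $\cut(a)$ with $\kappa$
decides \textsc{Max Cut}.
\end{proof}

The fixed rate $\veps=3/4$ cannot be included unless P${}={}$NP. At that rate
all errors are equally likely, so any solution of $v\Lambda H^T=s$ is optimal
and Gaussian elimination finds one.

The factorization does not depend on $B$ coming from a graph. For an arbitrary
binary $\ell\times k$ matrix $B$ and the syndrome $s=(\one,r)$ with
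$r\in\ZZ_2^\ell$, the same computation applies with $y=r+aB^T$. It gives
\eqref{eq:alpha} with $\cut(a)$ replaced by $\ell-w_H(r+aB^T)$. Thus, for any
$\veps\in(0,3/4)$, one call to QMEPD finds a codeword nearest to $r$ in the
classical code generated by $B^T$.

\section{Conclusion} \label{sec:concl}

The single instance \eqref{eq:inst} yields the three hardness results of Kuo and
Lu, for QBDD, QMLD and QMEPD, with check matrices of full row rank. For QMEPD
the work consists of the two-term sum in Lemma~\ref{lem:coset}, and the result
holds at every fixed error rate in $(0,3/4)$. These are worst-case statements.
Like the codes used in \cite{HG11,KL13}, the codes here have generators of one
Pauli type and hence minimum distance one. The argument does not address typical
syndromes or codes of large distance.

\end{document}
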